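# Zeroth-Order Gaussian Homotopy Is Asymptotically Optimal for Decision-Dependent Problems with an Isotropic Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods for nonconvex problems with unknown decision-dependent distributions are known to reach stationary points, and Gaussian homotopy is added to them in the hope of reaching good ones. We determine how low an objective value can be reached in an average-case model. The objective is drawn from a smooth isotropic Gaussian process with a fixed, known kernel, the output lies in the unit ball of $\mathbb R^d$, and $d\to\infty$. Let $\sigma^2$ be the variance of the sampling noise, assumed bounded, and let $n_d=d+\sigma^2d^2$.

A homotopy method with a one-point gradient estimator and orthogonalized steps reaches an explicit value $-A$, up to any fixed error, with $O(n_d)$ samples. For Gaussian noise, including no noise, we prove that $\Omega(n_d)$ samples are necessary. We also prove that no method gets below $-A$ by a fixed amount with up to $n_d\,d/\log^8d$ samples, whatever its adaptivity or computing power. The upper and lower bounds also match for every fixed number of rounds. Freezing the smoothing radius in our method can lose an arbitrarily large factor.

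The constant $A$ is the algorithmic threshold of spherical spin glasses. Earlier hardness results at this threshold require the algorithm to be stable, whereas ours only counts its queries.

## 1. Introduction

This paper is about the problem
$$
\text{(P)}\qquad \min_{\|x\|\le1}\ F(x):=\mathbb E_{\xi\sim D(x)}[f(x,\xi)],
$$
where $F:\mathbb R^d\to\mathbb R$ is nonconvex and the map $D$ is unknown. Such problems arise in pricing and in performative prediction (Perdomo et al., 2020). Each sample of $D(x)$ requires deploying $x$, so samples are the scarce resource.

For the unconstrained version of (P), Hikima and Takeda (2025a) proposed the one-point estimator
$$
g_k=\frac{f(x_k+\mu_ku_k,\xi_k)-c_k}{\mu_k}\,u_k,
$$
with a Gaussian direction $u_k$ and a variance reduction parameter $c_k$. They combined it with Gaussian homotopy, which starts from a large radius $\mu_k$ and shrinks it. They proved that $O(d^{9/2}\varepsilon^{-6})$ samples give an $\varepsilon$-stationary point. The bound has since been improved to $O(d^2\varepsilon^{-6})$ (Hikima and Takeda, 2025b; Liu et al., 2026).

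These guarantees concern the gradient. A decision maker cares about the objective value, which is also what the experiments in those papers compare. Homotopy is meant to improve that value, but the theorems of Hikima and Takeda (2025a) keep all radii of the same small order and so cannot show such an effect. Two questions remain. Does homotopy lead to better solutions? Could a different method, such as Bayesian optimization, do better still with a comparable number of samples?

In the worst case, an optimum can be hidden from every method with polynomially many samples. We therefore use the standard prior of Bayesian optimization, an isotropic Gaussian process. We scale it so that the Lipschitz and smoothness constants of $F$ on the ball are of order one. A point chosen without data then has value close to $0$.

For a fixed kernel, Gaussian noise of bounded variance $\sigma^2$, and $d\to\infty$, we obtain the following answer, where $n_d=d+\sigma^2d^2$.

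| Number of samples $N$ | Best attainable value | Attained by |
|---|---|---|
| $N\ll n_d$ | $0$ | any fixed point |
| $n_d\ll N\le n_d\,d/\log^8d$, in $R$ rounds | $-A_R$ | homotopy with $R$ radii |
| $n_d\ll N\le n_d\,d/\log^8d$, fully adaptive | $-A=-\lim_RA_R$ | homotopy, as $R\to\infty$ |

The paper makes three contributions within this model.

- **A lower bound for all methods (Theorem 3).** This is the main result. It allows arbitrary computation and arbitrary adaptive queries, and its constant is exact. Even a Bayes-optimal method gains nothing to leading order from almost $d$ times as many samples as homotopy uses.
- **A matching method (Theorem 1).** A variant of the one-point homotopy method of Hikima and Takeda attains the lower bound for every fixed number of rounds. Its sample complexity has the optimal order in $d$ and $\sigma$.
- **A provable gain from homotopy (Theorem 2).** For a kernel with $K$ length scales, homotopy reaches $-0.45\sqrt K$ or lower. The same algorithm with any frozen radius stays above $-11$.

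**Notation.** We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors. For a symmetric tensor $T$, we write $T[x]$ for its contraction with $x$ in one index. Limits and $o(\cdot)$ refer to $d\to\infty$ unless stated otherwise.

## 2. Related Work

### 2.1 Zeroth-order Methods and Gaussian Homotopy

Gradient estimation by Gaussian smoothing was analyzed by Nesterov and Spokoiny (2017). Lower bounds for nonconvex zeroth-order optimization, such as those of Xia and Yuan (2026), concern stationarity on worst-case functions.

Iwakiri et al. (2022) introduced the single-loop form of homotopy. Guarantees on the objective value are available under conditions on the smoothed functions (Mobahi and Fisher, 2015; Hazan et al., 2016; Yi et al., 2026) and for planted tensor problems (Anandkumar et al., 2017). These results do not compare homotopy with all other methods.

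### 2.2 Other Methods for Random Objectives

**Bayesian optimization.** Known regret bounds mostly fix $d$ and let the number of samples grow (Srinivas et al., 2010; Scarlett, 2018). Wu et al. (2023) observed that local methods reach very low values on high-dimensional sample paths. Benning and Döring (2024) showed that gradient span methods make asymptotically deterministic progress on such paths.

**Spin glass algorithms.** On a sphere, our prior is a mixed spherical spin glass. The idea of moving outward by orthogonal increments is due to Subag (2021), who used Hessians. Montanari (2019), El Alaoui et al. (2021), and Sellke (2024) developed message-passing versions. The formula for $A$ comes from this literature, and our step rule follows its ideas. Those algorithms have access to the coefficients of the objective. Theorem 1 shows that Gaussian smoothing lets one carry out the same strategy with $O(n_d)$ noisy values.

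**Hardness for stable algorithms.** Huang and Sellke (2025) proved that algorithms with concentrated overlaps, including Lipschitz functions of the coefficients, cannot pass this threshold. Their proof develops the overlap gap approach, which also applies to low-degree polynomials (Gamarnik et al., 2020). Their theorem and ours are incomparable: their algorithms may read the whole input, and ours need not be stable. We know of no earlier proof of the threshold for arbitrary algorithms with function-value queries.

**Query lower bounds.** Simchowitz et al. (2018) and Kacham and Woodruff (2023) proved lower bounds for matrix problems with matrix-vector queries and linear measurements, respectively. Our setting involves tensors of every order and requires an exact constant.

## 3. Preliminaries

### 3.1 Problem Definition

A *method with $N$ samples and $R$ rounds* proceeds as follows. In each round it chooses a batch of points of $\mathbb R^d$, using all earlier observations and its own randomness. It receives one fresh sample from $D(x)$ for each chosen point $x$. After at most $N$ samples in total, it returns $\hat x\in\mathbb B$.

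Only the output is constrained to the ball. A fully adaptive method has $R=N$. The method knows $f$ and the prior, and probabilities include the draw of $D$ from that prior.

### 3.2 Assumptions

**Assumption 1.** For all $x$, we have $\mathbb E_{\xi\sim D(x)}[(f(x,\xi)-F(x))^2]\le\sigma^2$. The number $\sigma\ge0$ may depend on $d$ but stays bounded.

**Assumption 2.** The function $F$ is a continuous centered Gaussian process with
$$
\mathbb E[F(x)F(y)]=\frac1d\int e^{-\lambda\|x-y\|^2/2}\,\nu(d\lambda).
$$
Here $\nu$ is a probability measure on $(0,\infty)$ that does not depend on $d$ and has a finite third moment.

By Schoenberg (1938), every continuous radial kernel that is valid in all dimensions is such a scale mixture, up to scaling and an additive constant. Assumption 2 covers the squared exponential kernel, the rational quadratic kernels, and the Matérn kernels of order greater than three.

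The next assumption is used only for lower bounds. Corollary 1 treats vector-valued samples.

**Assumption 3.** We have $f(x,\xi)=\xi$ and $D(x)=\mathcal N(F(x),\sigma^2)$.

### 3.3 Gaussian Smoothed Function

For $\mu\ge0$, define
$$
F_\mu(x):=\mathbb E_u[F(x+\mu u)],\qquad u\sim\mathcal N(0,I_d/d).
$$
With this scaling, $\mu$ is the typical length of the perturbation. Also define $G_\mu\ge0$ by
$$
G_\mu^4:=\mathbb E_u\sup_{x\in\mathbb B}\|\nabla F(x+\mu u)\|^4 .
$$

**Lemma 1.** *Under Assumption 2, there is a constant $C$ depending only on $\nu$ such that, for every $\mu\ge0$,*
$$
\mathbb E\,G_\mu^4\le C,\qquad \mathbb E\sup_{x\in\mathbb B}\|\nabla^2F_\mu(x)\|_{\rm op}\le C .
$$

The results depend on the kernel through the function
$$
\kappa(q):=\int e^{-\lambda(1-q)}\,\nu(d\lambda).
$$
Both $\kappa'$ and $\kappa''$ are positive, continuous, and strictly increasing on $[0,1]$.

## 4. Proposed Method with One-point Gradient Estimator

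### 4.1 One-point Gradient Estimator

Given $x$, $\mu>0$, and $m$, draw independent $u_0,\dots,u_m\sim\mathcal N(0,I_d/d)$. Observe $y_i=f(x+\mu u_i,\xi_i)$ with $\xi_i\sim D(x+\mu u_i)$, and set
$$
g=\frac{d}{\mu m}\sum_{i=1}^m(y_i-c)\,u_i,\qquad c=y_0. \tag{1}
$$
This is the estimator of Hikima and Takeda (2025a) with two changes. Each sample has its own direction, as in Hikima and Takeda (2025b), and $c$ is one additional observation.

**Lemma 2.** *Under Assumptions 1 and 2, there is an absolute constant $C$ such that, almost surely, for all $x\in\mathbb B$,*
$$
\mathbb E\big[\|g-\nabla F_\mu(x)\|^2\,\big|\,D\big]\le\frac Cm\Big(dG_\mu^2+\frac{\sigma^2d^2}{\mu^2}\Big).
$$

### 4.2 Setting of the Smoothing Schedule

A *schedule* is a sequence $0\le q_0\le\dots\le q_R=1$. It is *strict* if the $q_k$ are distinct. The number $q_k$ will be the squared norm of the $k$-th iterate. With the convention $\kappa'(q_{-1}):=0$, put
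$$
V(q):=\sum_{k=0}^{R-1}\sqrt{(q_{k+1}-q_k)\big(\kappa'(q_k)-\kappa'(q_{k-1})\big)},\qquad A_R:=\max_qV(q).
$$

**Lemma 3.**

*(a) Let $q$ be a schedule, and let $b_k\ge0$ satisfy $b_0+\dots+b_k\le\kappa'(q_k)$ for all $k<R$. Then*
$$
\sum_{k=0}^{R-1}\sqrt{(q_{k+1}-q_k)b_k}\le A_R .
$$

*(b) Let $q_*$ minimize $\kappa'(q)/q$ on $(0,1]$. As $R\to\infty$, the numbers $A_R$ increase to*
$$
A:=\sqrt{q_*\kappa'(q_*)}+\int_{q_*}^1\sqrt{\kappa''(q)}\,dq .
$$

### 4.3 Proposed Method and Theoretical Results

> **Algorithm 1. Zeroth-order homotopy with orthogonalized steps**
>
> **Input:** a strict schedule $q$, radii $\mu_0,\dots,\mu_{R-1}>0$, and a batch size $m$.
>
> Fix a unit vector $e_0$ and set $x_0=\sqrt{q_0}\,e_0$. For $k=0,\dots,R-1$:
>
> 1. Compute $g_k$ by (1) at $(x_k,\mu_k)$.
> 2. Set $h_k=g_k-\sum_{j\le k}\langle g_k,e_j\rangle e_j$.
> 3. Set $e_{k+1}=-h_k/\|h_k\|$. If $h_k=0$, take any unit vector orthogonal to $e_0,\dots,e_k$.
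> 4. Set $x_{k+1}=x_k+\sqrt{q_{k+1}-q_k}\,e_{k+1}$.
>
> **Output:** $x_R$.

The algorithm uses $R$ rounds and $R(m+1)$ samples, and $\|x_k\|^2=q_k$. The *homotopy radii* are
$$
\mu_k=\sqrt{1-q_k}. \tag{2}
$$
With these radii, the deployed points concentrate near the unit sphere while their center moves outward.

We first compute the value reached with arbitrary radii. Put $\mu_R=0$, and let $w_0,\dots,w_R$ be vectors with Gram matrix
$$
\Gamma_{kl}:=\int\lambda\exp\Big(-\frac\lambda2\big(|q_k-q_l|+\mu_k^2+\mu_l^2\big)\Big)\nu(d\lambda).
$$

**Lemma 4.** *Suppose that Assumptions 1 and 2 hold, that the schedule and radii do not depend on $d$, and that $m/n_d\to\infty$. Suppose that $w_0,\dots,w_{R-1}$ are linearly independent, with Gram–Schmidt orthonormalization $\hat w_0,\dots,\hat w_{R-1}$. Then, in probability,*
$$
F(x_R)\to-\sum_{k=0}^{R-1}\sqrt{q_{k+1}-q_k}\,\langle\hat w_k,w_R\rangle .
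$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Run Algorithm 1 with a fixed strict schedule, the radii (2), and $m/n_d\to\infty$. Then $F(x_R)\to-V(q)$ in probability.*

*Consequently, for every $R$ and $\varepsilon>0$ there are a schedule and a constant $C(\nu,R,\varepsilon)$ such that $Cn_d$ samples give*
$$
\Pr\big(F(x_R)\le-A_R+\varepsilon\big)\ge1-\varepsilon
$$
*for all large $d$. For a suitable $R=R(\nu,\varepsilon)$, the same holds with $A$ in place of $A_R$.*

The next theorem shows that shrinking the radius matters.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $\nu$ uniform on $\{4,4^2,\dots,4^K\}$. Then $A>0.45\sqrt K$.*

*In contrast, run Algorithm 1 with any fixed $R$, any fixed strict schedule, any fixed common radius $\mu_0=\dots=\mu_{R-1}$, and $m/n_d\to\infty$. Then $F(x_R)$ converges in probability to a constant greater than $-11$.*

**Remark 1.** Theorem 2 compares two ways of running Algorithm 1. It is not a lower bound for every method that uses one radius. Also, our proof of Theorem 1 gives no useful estimate of how $C$ depends on $\varepsilon$.

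## 5. Lower Bound for Arbitrary Methods

### 5.1 Posterior Mean

Fix a method, and let $\bar F$ be the conditional mean of $F$ given everything the method has seen. Given that information, $F(\hat x)$ is normal with mean $\bar F(\hat x)$ and variance at most $1/d$. It therefore suffices to bound the global minimum of $\bar F$, and computing power plays no role.

We work on one sphere at a time. For $r\in(0,1]$, expand
$$
\kappa_r(q):=\kappa(1-r^2+r^2q)=\sum_{p\ge0}c_pq^p .
$$
Then $c_p\ge0$, $\sum_pc_p=1$, and $\sum_ppc_p<\infty$. Define
$$
\mathcal T:=\bigoplus_{p\ge0}(\mathbb R^d)^{\otimes p},\qquad \phi(x):=\big(\sqrt{c_p}\,x^{\otimes p}\big)_{p\ge0}.
$$

**Lemma 5.** *Under Assumptions 2 and 3, there are random $T_t=(T_{t,p})_p\in\mathcal T$ with symmetric components, and random scalars $\gamma_t$, such that*
$$
-\sqrt d\,\bar F(rx)=\sum_{t=1}^N\gamma_t\langle T_t,\phi(x)\rangle\qquad(\|x\|=1).
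$$
*Each $T_t$ is determined at the start of the round containing sample $t$. Each $\gamma_t$ is standard normal given the past. Moreover,*
$$
\sum_t\langle T_t,h\rangle^2\le\|h\|^2\quad(h\in\mathcal T),\qquad \|T_t\|^2\le\frac1{1+\sigma^2d}. \tag{3}
$$

The core of the argument is the following bound.

**Lemma 6.** *In the setting of Lemma 5, fix $r$ and a degree $J\ge2$, and put*
$$
\psi_t(x):=\sum_{p\le J}\sqrt{c_p}\,\langle T_{t,p},x^{\otimes p}\rangle .
$$
*Suppose that the method has $R$ rounds and $N\le n_d\,d/\log^8d$. Then, with probability $1-o(1)$,*
$$
\sup_{\|x\|=1}\sum_t\gamma_t\psi_t(x)\le(A_R+o(1))\sqrt d .
$$
*Both $o(1)$ terms are uniform over methods and over $R$.*

The difficulty is that the queries can span all of $\mathbb R^d$. The proof keeps track only of directions that have been measured heavily, and these span a growing subspace of dimension $o(d)$. We expand each $\psi_t$ around the subspace available at time $t$. The constant terms and the terms of order at least two turn out to be negligible. The linear terms satisfy the constraints of Lemma 3(a), which are the constraints that homotopy meets with equality.

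### 5.2 Theoretical Results

**Theorem 3.** *Suppose that Assumptions 2 and 3 hold.*

*(a) Let $\varepsilon>0$. For methods with $N\le n_d\,d/\log^8d$ samples and $R$ rounds,*
$$
\Pr\big(F(\hat x)<-A_R-\varepsilon\big)\to0,
$$
*uniformly over the method and over $R$. In particular, $\Pr(F(\hat x)<-A-\varepsilon)\to0$ for fully adaptive methods with this budget.*

*(b) Every method with $N$ samples satisfies $\mathbb E|F(\hat x)|\le\sqrt{N/n_d}+d^{-1/2}$.*

**Remark 2.** The value $-A$ can be far above the global minimum. For the squared exponential kernel $\nu=\delta_\lambda$ with $\lambda\ge1$, Lemma 3 gives
$$
A=2-e^{(1-\lambda)/2}<2 .
$$
The ball contains at least $\lambda^{d/2}$ points at mutual distance at least $\lambda^{-1/2}$. Sudakov's inequality then gives $\mathbb E\min_{\mathbb B}F\le-c\sqrt{\log\lambda}$ for an absolute constant $c>0$.

**Remark 3.** When $\sigma=0$, the proof uses only that each observation is a linear functional of the Gaussian process. Thus Theorem 3(a) also covers methods that use $d/\log^8d$ exact gradients.

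In many applications the sample $\xi$ is a vector and the loss is nonlinear. The same constant then describes which distributions a decision maker can induce.

**Corollary 1.** *Fix $s\in\mathbb N$. Let $M:\mathbb R^d\to\mathbb R^s$ have independent coordinates distributed as in Assumption 2. Let $D(x)=\mathcal N(M(x),\sigma^2I_s)$ with $\sigma$ bounded, and let methods observe the whole vector $\xi$. Fix $\varepsilon>0$.*

*(a) With $N\le n_d\,d/\log^8d$ samples, every method has $\Pr(\|M(\hat x)\|>A+\varepsilon)\to0$.*

*(b) For every $z$ with $\|z\|\le A$, Algorithm 1 applied to a linear function of $\xi$ gives $\Pr(\|M(\hat x)-z\|\le\varepsilon)\ge1-\varepsilon$ for large $d$, using $O(n_d)$ samples.*

Thus, if the objective is $\ell(M(x))$ for a fixed known continuous function $\ell$, the best attainable value in this range of budgets is $\min_{\|z\|\le A}\ell(z)$.

## 6. Conclusion

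Under an isotropic Gaussian prior in high dimension, one-point homotopy with orthogonalized steps reaches the best value available to any method in a wide range of sample budgets. It does so for every fixed number of rounds and with the smallest possible order of samples.

The results are average-case and asymptotic. We do not know the largest budget for which Theorem 3(a) remains true. It would also be useful to find the dependence of the sample complexity on $\varepsilon$, and to treat box constraints, which are common in pricing.

## Appendix A. Proofs

### A.1 Technical lemmas

We use the Sudakov–Fernique and Borell–TIS inequalities in their standard forms (Adler and Taylor, 2007). An *isonormal process* on a Hilbert space is a centered Gaussian family $W(h)$ with covariance $\langle h,h'\rangle$.

**Lemma A.1 (adaptive Gaussian regression).** *Let $W$ be isonormal. Let each $v_t$ be a function of an independent seed and of $W(v_1),\dots,W(v_{t-1})$. Let $\hat v_t$ be the Gram–Schmidt orthonormalization of the $v_t$. Then $\gamma_t:=W(\hat v_t)$ is standard normal given the past. Given the seed and the first $N$ observations, $W(h)$ is normal with mean $\sum_{t\le N}\gamma_t\langle\hat v_t,h\rangle$ and variance at most $\|h\|^2$.*

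If $v_t$ lies in the span of its predecessors, we set $\hat v_t=0$ and let $\gamma_t$ be an independent standard normal variable.

*Proof.* We show by induction that, given the past, $W$ is isonormal on the orthogonal complement of the vectors measured so far. Given the past, $\hat v_t$ is a fixed vector in that complement. Hence $W(\hat v_t)$ is standard normal and independent of $W$ on the new complement. ∎

In the next two lemmas, each $\gamma_t$ is standard normal given the past. *Predictable* means determined before $\gamma_t$ is drawn.

**Lemma A.2 (after Tropp, 2011).** *Let $M_t$ be predictable $n_1\times n_2$ matrices and let $s,\delta>0$. With probability at least $1-\delta$, all unit vectors $x,z$ satisfy*
$$
\sum_t\gamma_t\,x^\top M_tz\le\frac s4\sum_t\big(\|M_t^\top x\|^2+\|M_tz\|^2\big)+\frac1s\log\frac{n_1+n_2}\delta .
$$

*Proof.* Let $H_t=\begin{pmatrix}0&M_t\\M_t^\top&0\end{pmatrix}$. Lieb's concavity theorem gives
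$$
\mathbb E\operatorname{tr}e^{B+X}\le\operatorname{tr}e^{B+\log\mathbb Ee^X}
$$
for a fixed symmetric $B$ and a random symmetric $X$. Conditionally on the past, $\mathbb Ee^{s\gamma_tH_t}=e^{s^2H_t^2/2}$. Iterating gives $\mathbb E\operatorname{tr}e^Y\le n_1+n_2$ for
$$
Y=\sum_t\big(s\gamma_tH_t-s^2H_t^2/2\big).
$$
By Markov's inequality, $Y\preceq\log((n_1+n_2)/\delta)\,I$ with probability at least $1-\delta$. Evaluate this quadratic form at $(x,z)$. ∎

**Lemma A.3 (method of mixtures; cf. Abbasi-Yadkori et al., 2011).** *Let $z_t$ be predictable vectors with $\sum_tz_tz_t^\top\preceq wI$, and let $\beta,u>0$. With probability at least $1-e^{-u}$, for all $\tau$,*
$$
\Big\|\sum_{t\le\tau}\gamma_tz_t\Big\|^2\le(1+\beta w)\Big(\sum_{t\le\tau}\|z_t\|^2+\frac{2u}\beta\Big).
$$

*Proof.* Let $Z=\sum_{t\le\tau}\gamma_tz_t$ and $B=\sum_{t\le\tau}z_tz_t^\top$. Average the martingale $\exp(\langle\eta,Z\rangle-\eta^\top B\eta/2)$ over $\eta\sim\mathcal N(0,\beta I)$. The result is the mean-one martingale
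$$
\det(I+\beta B)^{-1/2}\exp\big(\tfrac12Z^\top(\beta^{-1}I+B)^{-1}Z\big).
$$
By Ville's inequality, it stays below $e^u$ with probability at least $1-e^{-u}$. Now use $B\preceq wI$ and $\log\det(I+\beta B)\le\beta\operatorname{tr}B$. ∎

**Lemma A.4 (Rademacher–Menshov decomposition).** *Let $h_0,\dots,h_S$ be orthogonal vectors with sum $h$. Write $h_I=\sum_{j\in I}h_j$ and $L=\lceil\log_2(S+1)\rceil+1$. Let $\|\cdot\|_t$ be seminorms, and let each $I_t$ be an initial or final segment of $\{0,\dots,S\}$. Suppose that every interval $I$ satisfies*
$$
\sum_{t:\,I\subseteq I_t}\|h_I\|_t^2\le\theta\|h_I\|^2 .
$$
*Then $\sum_t\|h_{I_t}\|_t^2\le L^2\theta\|h\|^2$.*

*Proof.* Consider the dyadic intervals of $\{0,\dots,2^{L-1}-1\}$, intersected with $\{0,\dots,S\}$. Each $I_t$ is a disjoint union of at most $L$ of them, and each index lies in $L$ of them. By Cauchy–Schwarz, the sum is at most $L\theta\sum_{I\text{ dyadic}}\|h_I\|^2=L^2\theta\|h\|^2$. ∎

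**Lemma A.5.** *Let $I$ be $[0,1]$ or $(-\infty,1]$. On $I$, let $w>0$ be continuous and nondecreasing, and let $U\ge0$ be nondecreasing. Suppose that, for some $q_*\in[-\infty,1]$, the function $w$ is constant to the left of $q_*$ and*
$$
U(t)=\int_{I\cap(-\infty,t]}w^2\qquad(t\in I,\ t\ge q_*).
$$
*If $q$ is a schedule and $b_k\ge0$ satisfy $b_0+\dots+b_k\le U(q_k)$ for all $k<R$, then*
$$
\sum_k\sqrt{(q_{k+1}-q_k)b_k}\le\int_Iw .
$$

*Proof.* Let $y=b_k/(q_{k+1}-q_k)$ on each nonempty interval $(q_k,q_{k+1})$, and let $y=0$ elsewhere. Then $\int_{-\infty}^ty\le U(t)$.

The measure $\mathsf m=d(-1/w)+\delta_1/w(1)$ is nonnegative and is supported on $\{t\ge q_*\}$. It satisfies $\mathsf m([t,1])=1/w(t)$. By Fubini's theorem,
$$
\int_I\frac yw\le\int U\,d\mathsf m=\int_Iw .
$$
The sum in the lemma equals $\int_I\sqrt y$, which is at most $\frac12\int_I(w+y/w)$. ∎

### A.2 Proof of Lemma 1

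Draw $\lambda\sim\nu$ and then $\omega\sim\mathcal N(0,\lambda I_d)$. The covariance of $F$ is $d^{-1}\mathbb Ee^{\mathrm i\langle\omega,x-y\rangle}$. For $j=1,2$, the directional derivatives $\partial_v^jF(x)$, indexed by $(x,v)\in\mathbb B^2$, have increment variance
$$
\frac1d\,\mathbb E\big|\langle\omega,v\rangle^je^{\mathrm i\langle\omega,x\rangle}-\langle\omega,v'\rangle^je^{\mathrm i\langle\omega,x'\rangle}\big|^2\le\frac Cd\big(\|x-x'\|^2+\|v-v'\|^2\big).
$$
This uses $\int\lambda^3\,d\nu<\infty$. In particular, $F$ is almost surely $C^2$.

Compare with the linear process $\sqrt{C/d}\,\langle\zeta,(x,v)\rangle$, where $\zeta\sim\mathcal N(0,I_{2d})$. By Sudakov–Fernique, the suprema of $\pm\partial_v^jF(x)$ have bounded expectations. The pointwise variances are $O(1/d)$, so Borell–TIS bounds the fourth moments as well. This proves the case $\mu=0$. Stationarity and Jensen's inequality give the general case. ∎

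### A.3 Proof of Lemma 2

Condition on $D$, and write $h(u)=F(x+\mu u)$. Gaussian integration by parts gives $\nabla F_\mu(x)=(d/\mu)\mathbb E[h(u)u]$. Given $c$, the estimator is therefore an average of $m$ independent unbiased terms. Its mean squared error is at most
$$
\frac{d^2}{\mu^2m}\,\mathbb E\Big[\big((h(u_1)-h(u_0))^2+2\sigma^2\big)\|u_1\|^2\Big].
$$
The Maurey–Pisier inequality (Pisier, 1986) states that, for convex $\Psi$,
$$
\mathbb E\Psi\big(h(u_1)-h(u_0)\big)\le\mathbb E\Psi\big(\tfrac\pi2\langle\nabla h(u_0),u_1\rangle\big).
$$
Hence $\mathbb E(h(u_1)-h(u_0))^4\le C\mu^4G_\mu^4/d^2$. Apply Cauchy–Schwarz with $\mathbb E\|u_1\|^4\le3$. ∎

### A.4 Proof of Lemma 3

(a) Put $B_k=b_0+\dots+b_k$. The feasible pairs $(q,b)$ form a compact set. Among those that maximize $\sum_k\sqrt{(q_{k+1}-q_k)b_k}$, choose one that maximizes $\sum_kB_k$. We show that all its constraints are equalities, so that its value is $V(q)$.

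Otherwise, let $k$ be the largest index with $B_k<\kappa'(q_k)$. If $k=R-1$, increasing $b_k$ gives a contradiction.

If $k<R-1$, then $B_{k+1}=\kappa'(q_{k+1})>B_k$, so $b_{k+1}>0$. Transfer a small fraction of the pair $(q_{k+2}-q_{k+1},b_{k+1})$ to the pair $(q_{k+1}-q_k,b_k)$. This preserves feasibility, because $q_{k+1}$ does not decrease and $B_{k+1}$ is unchanged. It does not decrease the objective, because $(a,b)\mapsto\sqrt{ab}$ is homogeneous and superadditive. It increases $B_k$, a contradiction.

(b) Repeating $q_R=1$ shows that $A_R$ is nondecreasing.

The function $q\kappa''(q)-\kappa'(q)$ is strictly increasing and is negative at $0$. Hence $\kappa'(q)/q$ is strictly decreasing on $(0,q_*]$. Put $w_*^2=\kappa'(q_*)/q_*$, which equals $\kappa''(q_*)$ if $q_*<1$. Let $w=w_*$ on $[0,q_*]$ and $w=\sqrt{\kappa''}$ on $(q_*,1]$. Lemma A.5 with $U=\kappa'$ gives $A_R\le\int_0^1w=A$.

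For the converse, set $q_0=0$ and $q_{k+1}=\kappa'(q_k)/w_*^2$. This sequence increases to $q_*$, and the first $n$ terms of $V$ sum to $w_*q_n$. Continue with a uniform partition of $[q_n,1]$. As its mesh tends to zero, the remaining terms tend to $\int_{q_n}^1\sqrt{\kappa''}$. Now let $n\to\infty$. ∎

### A.5 Proof of Lemma 4

**Exact gradients.** First run the algorithm with $g_k=\nabla F_{\mu_k}(x_k)$. A Gaussian integral gives
$$
\mathbb E[F_\mu(x)F_{\mu'}(y)]=\frac1dK_d\big(\|x-y\|^2,\mu^2+\mu'^2\big),
$$
where
$$
K_d(s,t)=\int\Big(1+\frac{\lambda t}d\Big)^{-d/2}\exp\Big(-\frac{\lambda s}{2(1+\lambda t/d)}\Big)\nu(d\lambda).
$$
Set $\Gamma^d_{kl}=-2\,\partial_sK_d(|q_k-q_l|,\mu_k^2+\mu_l^2)$. Dominated convergence gives $\Gamma^d\to\Gamma$. For large $d$, define $w_k^d$ and $\hat w_k^d$ from $\Gamma^d$. Write $\hat w_k^d=\sum_{i\le k}\alpha_{ki}w_i^d$. Each $\alpha_{kk}$ has a finite positive limit.

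For the moment, fix an orthonormal basis $e_0,\dots,e_{d-1}$ and form the points $x_k$ from it as in Algorithm 1. For $k<R$ and $l>k$, put
$$
Y_{k,l}=\sqrt d\,\langle\nabla F_{\mu_k}(x_k),e_l\rangle .
$$
Differentiating the covariance gives
$$
\mathbb E[Y_{k,l}Y_{k',l'}]=\Gamma^d_{kk'}\mathbf 1_{l=l'},\qquad
\mathbb E\big[Y_{k,l}\sqrt d\,F(x_R)\big]=\Gamma^d_{kR}\langle e_l,x_R\rangle .
$$
The term containing $\partial_s^2K_d$ vanishes because $x_k-x_{k'}$ is orthogonal to $e_{\max(l,l')}$. Thus the variables $\zeta_{k,l}=\sum_{i\le k}\alpha_{ki}Y_{i,l}$ are orthonormal. Their covariances with $\sqrt d\,F(x_R)$ are $\langle\hat w_k^d,w_R^d\rangle\langle e_l,x_R\rangle$.

Iteration $k$ uses only $h_k$, that is, the measurements $(Y_{k,l})_{l>k}$. Their span depends only on $e_0,\dots,e_k$. By Lemma A.1, we may therefore apply the regression formulas in the basis that the algorithm produces, completed arbitrarily. In particular, $\zeta_k:=\sum_{l>k}\zeta_{k,l}e_l$ is conditionally standard normal on a space of dimension $d-k-1$.

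In this basis $Y_{i,l}=0$ for $l>i+1$. Hence
$$
\zeta_k=\alpha_{kk}\sqrt d\,h_k=-\|\zeta_k\|e_{k+1}.
$$
The conditional mean of $F(x_R)$ is therefore
$$
\frac1{\sqrt d}\sum_k\langle\hat w_k^d,w_R^d\rangle\langle\zeta_k,x_R\rangle
=-\sum_k\langle\hat w_k^d,w_R^d\rangle\sqrt{q_{k+1}-q_k}\,\frac{\|\zeta_k\|}{\sqrt d},
$$
and its conditional variance is at most $1/d$. Since $\|\zeta_k\|/\sqrt d\to1$ in probability, the lemma holds for exact gradients. We also see that $\|h_k\|$ converges in probability to a positive constant.

**Estimated gradients.** Run both versions on the same $F$, and mark the exact version by $\circ$. All limits below are in probability.

Suppose that $e_j-e_j^\circ\to0$ for $j\le k$. Then $x_k-x_k^\circ\to0$. Lemma 2, which is uniform in $x$, and Lemma 1 give $g_k-g_k^\circ\to0$. Since $g_k^\circ$ is bounded in probability, $h_k-h_k^\circ\to0$. Since $\|h_k^\circ\|$ has a positive limit, $e_{k+1}-e_{k+1}^\circ\to0$.

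Induction gives $x_R-x_R^\circ\to0$. By Lemma 1, $F(x_R)-F(x_R^\circ)\to0$. ∎

### A.6 Proof of Theorem 1

With the radii (2), we have $\Gamma_{kl}=\kappa'(q_{\min(k,l)})$. The vectors $w_k$ therefore have nonzero orthogonal increments, and
$$
\langle\hat w_k,w_R\rangle=\sqrt{\kappa'(q_k)-\kappa'(q_{k-1})}.
$$
Lemma 4 proves the first claim.

By continuity, some strict schedule has $V(q)>A_R-\varepsilon/2$. If no constant $C$ worked for this schedule, there would be a sequence with $d\to\infty$ and $m/n_d\to\infty$ that violates the first claim. The last statement follows from Lemma 3(b). ∎

### A.7 Proof of Theorem 2

Put $\lambda_i=4^i$. For $s\in[1/(4\lambda_i),1/\lambda_i]$, we have $\sqrt{\kappa''(1-s)}\ge\lambda_i/\sqrt{eK}$. Uniform schedules give
$$
A\ge\int_0^1\sqrt{\kappa''}\ge\frac34\sqrt{K/e}>0.45\sqrt K .
$$

Now let all radii equal $\mu$. Put $a_i=\lambda_i/2$, $\theta_i=e^{-a_i\mu^2}$, and $s_k=1-q_k$. For $k,l<R$,
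$$
\Gamma_{kl}=\frac1K\sum_i2a_i\theta_i^2e^{-a_i|s_k-s_l|},\qquad
\Gamma_{kR}=\frac1K\sum_i2a_i\theta_ie^{-a_is_k}.
$$
As a function of $s_k-s_l$, the first expression has Fourier transform
$$
\Sigma(\omega)=\frac1K\sum_i\frac{4a_i^2\theta_i^2}{\omega^2+a_i^2}>0 .
$$
Thus $w_0,\dots,w_{R-1}$ are linearly independent, and Lemma 4 applies.

**Factorization.** As a rational function of $\omega^2$, $\Sigma$ has exactly one zero between consecutive poles and no others. Hence $\Sigma(\omega)=|H(\mathrm i\omega)|^2$, where
$$
H(z)=C\,\frac{\prod_{i<K}(z+a_i')}{\prod_i(z+a_i)}=\sum_i\frac{r_i}{z+a_i},\qquad a_i<a_i'<a_{i+1},\quad C>0 .
$$
The interlacing implies $r_i>0$. Define functions that vanish for $s<0$ and, for $s\ge0$, are given by
$$
\chi(s)=\sum_ir_ie^{-a_is},\qquad \chi_*(s)=\frac1K\sum_i\frac{2a_i\theta_i}{H(a_i)}e^{-a_is}.
$$
In $L^2(\mathbb R)$, the functions $\chi(\cdot-s_k)$ with $k<R$ have Gram matrix $(\Gamma_{kl})$. Their inner products with $\chi_*$ are $\Gamma_{kR}$. We may thus identify $w_k$ with $\chi(\cdot-s_k)$ and compute $\langle\hat w_k,w_R\rangle$ as $\langle\hat w_k,\chi_*\rangle$.

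The functions $w_0,\dots,w_k$ are supported on $[s_k,\infty)$. Bessel's inequality gives
$$
\sum_{j\le k}\langle\hat w_j,w_R\rangle^2\le\int_{s_k}^\infty\chi_*^2 .
$$
Apply Lemma A.5 with $I=(-\infty,1]$, $q_*=-\infty$, and $w(q)=\chi_*(1-q)$. The limit in Lemma 4 has absolute value at most
$$
\int_0^\infty\chi_*=\frac2K\sum_i\frac{\theta_i}{H(a_i)}. \tag{4}
$$

**Bounding (4).** Positivity of the $r_i$ gives $|H(\mathrm ia)|\le\sqrt2\,H(a)$ for $a>0$. Therefore
$$
H(a_i)^2\ge\frac{\Sigma(a_i)}2\ge\frac1K\sum_j\theta_j^2\min\{1,a_j^2/a_i^2\}.
$$
Let $n$ be the number of indices with $\lambda_i\mu^2\le1$.

- For $i\le n$, retain the terms $i\le j\le n$, which have $\theta_j^2\ge1/e$. These indices $i$ contribute at most $2\sqrt{e/K}\sum_{l\le n}l^{-1/2}\le4\sqrt e$ to (4).
- For $i=n+1$, retain $j=i$. The contribution is at most $2$.
- For $i\ge n+2$, retain $j=i-1$. The total contribution is at most
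$$
8\sum_{i\ge n+2}\frac{\theta_i}{\theta_{i-1}}\le8\sum_{l\ge0}\exp\big(-\tfrac32\cdot4^l\big)<2 .
$$

Since $4\sqrt e+4<11$, the theorem follows. ∎

### A.8 Proof of Lemma 5

Write $\sqrt d\,F(x)=W(\Phi(x))$, where $W$ is isonormal on a Hilbert space $\mathcal H$ and $\|\Phi(x)\|=1$. Extend $W$ to $\mathcal H\oplus\mathbb R^N$ to include the noise.

After multiplication by $\sqrt d$, observation $t$ at the point $x$ is $W(v_t)$. Here $v_t$ has component $\Phi(x)$ in $\mathcal H$ and component $\sigma\sqrt d$ in the $t$-th noise coordinate. Lemma A.1 gives
$$
\sqrt d\,\bar F(x)=\sum_t\gamma_t\langle\hat v_t^{\mathcal H},\Phi(x)\rangle, \tag{5}
$$
where $\hat v_t^{\mathcal H}$ is the component of $\hat v_t$ in $\mathcal H$. For unused samples, put $\hat v_t=0$. The vectors $\hat v_t$ depend only on the query points, so they are determined at the start of their round.

The Gram–Schmidt residual of $v_t$ has squared norm at most $1+\sigma^2d$, and its $t$-th noise coordinate is still $\sigma\sqrt d$. Hence
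$$
\|\hat v_t^{\mathcal H}\|^2\le\frac1{1+\sigma^2d}. \tag{6}
$$

For unit vectors $x,y$, both $\langle\Phi(rx),\Phi(ry)\rangle$ and $\langle\phi(x),\phi(y)\rangle$ equal $\kappa_r(\langle x,y\rangle)$. So $\phi(x)\mapsto\Phi(rx)$ extends to an isometry on the closed span of these $\phi(x)$. Extend it by zero to a contraction $U:\mathcal T\to\mathcal H$, and set $T_t=-U^*\hat v_t^{\mathcal H}$.

These vectors lie in the closed span of the $\phi(x)$, so their components are symmetric. Bessel's inequality for the $\hat v_t$ and (6) give (3). ∎

### A.9 Proof of Lemma 6

Discard all components of degree greater than $J$; this preserves (3). We may assume that no round is empty, since $A_R$ is nondecreasing. Set
$$
\theta=\frac d{\log^4d},\qquad S=\lfloor\theta\rfloor,\qquad L=\lceil\log_2(S+1)\rceil+1,\qquad \Theta=L^2\theta=O\Big(\frac d{\log^2d}\Big).
$$
The sample budget and (3) give $\sum_t\|T_t\|^2\le\theta^2$. Also, $N\le d^3$ for large $d$.

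**Step 1: heavily measured directions.** Define positive semidefinite matrices $\rho_t$ by
$$
v^\top\rho_tv=\sum_{p=1}^J\|T_{t,p}[v]\|^2 .
$$
Then $\sum_t\operatorname{tr}\rho_t\le\theta^2$.

We maintain an orthonormal list $e_1,e_2,\dots$, initially empty. At the start of a round, let $\rho$ be the sum of the $\rho_t$ over this round and all earlier rounds. As long as some unit vector $e$ orthogonal to the list satisfies $e^\top\rho e>\theta$, append such a vector, chosen measurably. The trace bound shows that the list never has more than $S$ elements.

Let $j(t)$ be the length of the list in the round containing $t$. Let $P_t$ be the projection onto $\operatorname{span}(e_1,\dots,e_{j(t)})$, and let $Q_t=I-P_t$. These projections are predictable, and
$$
Q_\tau\Big(\sum_{t\le\tau}\rho_t\Big)Q_\tau\preceq\theta I\qquad\text{for all }\tau. \tag{7}
$$
After the last round, complete the list arbitrarily to $S$ orthonormal vectors.

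We record two inequalities that hold on every sample path. The first is
$$
\sum_t(Q_tx)^\top\rho_t(Q_tx)\le\Theta\qquad(x\in\mathbb B). \tag{8}
$$
To prove it, split $x$ into its components along $e_1,\dots,e_S$ and a final remainder. Each $Q_tx$ is the sum over a final segment of these components. For any interval $I$, apply (7) at the last time whose segment contains $I$. This verifies the hypothesis of Lemma A.4 for the seminorms $(v^\top\rho_tv)^{1/2}$, and (8) follows.

The second inequality holds for any increasing sequence of orthogonal projections $\Pi_0,\dots,\Pi_S$ on $\mathcal T$:
$$
\sum_t\langle T_t,\Pi_{j(t)}h\rangle^2\le L^2\|h\|^2 . \tag{9}
$$
It follows from (3) and Lemma A.4, applied to $h_j=(\Pi_j-\Pi_{j-1})h$ with $\Pi_{-1}=0$ and the seminorms $|\langle T_t,\cdot\rangle|$.

Now expand
$$
\psi_t(x)=\psi_t(P_tx)+\langle Q_t\nabla\psi_t(P_tx),x\rangle+\operatorname{Rem}_t(x), \tag{10}
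$$
where
$$
\operatorname{Rem}_t(x)=\sum_{p=2}^J\sum_{l=2}^p\sqrt{c_p}\binom pl\big\langle T_{t,p},(Q_tx)^{\otimes l}\otimes(P_tx)^{\otimes(p-l)}\big\rangle .
$$

**Step 2: the remainder is negligible.** Fix $2\le l\le p\le J$. Let $M_t$ be the tensor $(Q_t^{\otimes l}\otimes P_t^{\otimes(p-l)})T_{t,p}$, viewed as a $d\times d^{p-1}$ matrix whose rows correspond to the first index. This matrix is predictable. The corresponding inner product in $\operatorname{Rem}_t(x)$ is $x^\top M_tx^{\otimes(p-1)}$.

Since $l\ge2$, each of $M_t^\top x$ and $M_tx^{\otimes(p-1)}$ involves at least one contraction of $T_{t,p}$ with $Q_tx$. Projections and further contractions with vectors in $\mathbb B$ cannot increase the norm. Thus, for unit $x$,
$$
\max\big\{\|M_t^\top x\|,\ \|M_tx^{\otimes(p-1)}\|\big\}\le\|T_{t,p}[Q_tx]\| .
$$
By (8), the squares of these bounds sum to at most $\Theta$. Apply Lemma A.2 with $\delta=1/d$ and $s=\sqrt{(\log d)/\Theta}$, and take a union bound over $(p,l)$. With probability $1-o(1)$,
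$$
\sup_{\|x\|=1}\sum_t\gamma_t\operatorname{Rem}_t(x)\le C_J\sqrt{\Theta\log d}=o(\sqrt d). \tag{11}
$$

**Step 3: variances of the other two terms.** For a deterministic $a$ in the unit ball of $\mathbb R^S$, define the predictable vectors
$$
y_t(a)=\sum_{j\le j(t)}a_je_j,\qquad z_t(a)=Q_t\nabla\psi_t(y_t(a)).
$$
Put $Z_\tau(a)=\sum_{t\le\tau}\gamma_tz_t(a)$. We prove three pathwise bounds:
$$
\sum_t\psi_t(y_t(a))^2\le L^2,\qquad \sum_tz_t(a)z_t(a)^\top\preceq4J^2L^2I, \tag{12}
$$
$$
\sum_{t\le\tau}\|z_t(a)\|^2\le d\,\kappa_r'\big(\|y_\tau(a)\|^2\big)+o(d). \tag{13}
$$

Let $y=\sum_{j\le S}a_je_j$, and let $E_j$ project onto $\operatorname{span}(e_1,\dots,e_j)$. Define two increasing families of projections by
$$
\Pi_j=\bigoplus_{p\ge0}E_j^{\otimes p},\qquad \Pi_j'=\bigoplus_{p\ge1}I\otimes E_j^{\otimes(p-1)} .
$$
The first bound in (12) is (9) with $h=\phi(y)$.

For a unit vector $v$, let $h=(p\sqrt{c_p}\,v\otimes y^{\otimes(p-1)})_{1\le p\le J}$, so that $\|h\|\le J$. By symmetry of the tensors,
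$$
\langle z_t(a),v\rangle=\big\langle T_t,(\Pi'_{j(t)}-\Pi_{j(t)})h\big\rangle .
$$
Applying (9) to both families proves the second bound in (12).

For (13), fix $\tau$ and now write $y=y_\tau(a)$. Then $y_t(a)=P_ty$ for $t\le\tau$. Telescoping $y^{\otimes(p-1)}-(P_ty)^{\otimes(p-1)}$ gives
$$
\|\nabla\psi_t(y)-\nabla\psi_t(P_ty)\|\le\sum_{p=2}^J\sqrt{c_p}\,p(p-1)\|T_{t,p}[Q_ty]\|\le J^2\sqrt{(Q_ty)^\top\rho_t(Q_ty)} .
$$
By (8), the squares of these differences sum to at most $J^4\Theta=o(d)$.

At the single point $y$, we can apply (3) to each partial derivative of the truncated map $\phi$:
$$
\sum_t\|\nabla\psi_t(y)\|^2\le\sum_{i=1}^d\|\partial_i\phi(y)\|^2
=\sum_{p=1}^Jc_p\,p(d+p-1)\|y\|^{2(p-1)}\le d\,\kappa_r'(\|y\|^2)+J^2 .
$$
Since $\|z_t(a)\|\le\|\nabla\psi_t(P_ty)\|$, the triangle inequality proves (13), uniformly in $a$ and $\tau$.

**Step 4: uniform concentration.** Take a $d^{-4}$-net of the unit ball of $\mathbb R^S$ with at most $(3d^4)^S$ points. At each net point, apply Lemma A.3 to the scalars $\psi_t(y_t(a))$ and to the vectors $z_t(a)$. Use the parameters
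$$
w=4J^2L^2,\qquad \beta=(\log d)^{-5/2},\qquad u=S\log(3d^4)+\log d=O\Big(\frac d{\log^3d}\Big).
$$
Then $\beta w=o(1)$ and $u/\beta=o(d)$. The total failure probability is at most $2/d$.

Both $\psi_t$ and $\nabla\psi_t$ are $J^2$-Lipschitz on $\mathbb B$. Moreover, $\sum_t|\gamma_t|\le d^4$ with probability at least $1-1/d$. On that event, replacing $a$ by a nearest net point changes each of the sums by at most $J^2$.

Consequently, with probability $1-o(1)$, simultaneously for all $a$ and $\tau$,
$$
\Big|\sum_t\gamma_t\psi_t(y_t(a))\Big|=o(\sqrt d),\qquad
\|Z_\tau(a)\|^2\le(1+o(1))\,d\,\kappa_r'\big(\|y_\tau(a)\|^2\big). \tag{14}
$$
We used $\kappa_r'\ge\kappa_r'(0)>0$ to absorb the additive errors.

**Step 5: reduction to a schedule.** Assume (11) and (14), and let $x$ be any unit vector. Take $a_j=\langle x,e_j\rangle$, so that $y_t(a)=P_tx$. Write $Z_\tau$ for $Z_\tau(a)$. By (10),
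$$
\sum_t\gamma_t\psi_t(x)\le\langle Z_N,x\rangle+o(\sqrt d).
$$

Number the rounds $0,\dots,R-1$. Let $P^{(k)}$ be the projection used in round $k$, and let $\tau_k$ be the last time in that round. Put $P^{(R)}=I$, and define
$$
q_k=\|P^{(k)}x\|^2,\qquad b_k=\frac1d\big\|(P^{(k+1)}-P^{(k)})Z_N\big\|^2 .
$$
Every increment $z_t(a)$ is annihilated by $P_t$. Therefore $P^{(0)}Z_N=0$ and $P^{(k+1)}Z_N=P^{(k+1)}Z_{\tau_k}$. By (14),
$$
b_0+\dots+b_k=\frac1d\big\|P^{(k+1)}Z_{\tau_k}\big\|^2\le(1+o(1))\,\kappa_r'(q_k).
$$
Cauchy–Schwarz within each block gives
$$
\langle Z_N,x\rangle\le\sqrt d\sum_{k=0}^{R-1}\sqrt{(q_{k+1}-q_k)b_k}.
$$

Finally, replace $q_k$ by $1-r^2+r^2q_k$ and $b_k$ by $b_k/r^2$. This leaves the last sum unchanged. It turns the constraints into those of Lemma 3(a), up to the common factor $1+o(1)$. Hence the sum is at most $(1+o(1))A_R$. Since $A_R\le A$, the error is uniform in $R$. ∎

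### A.10 Proof of Theorem 3

(a) Fix $\delta>0$. By Lemma 1 and conditional Jensen, the Lipschitz constant of $\bar F$ on $\mathbb B$ has bounded expectation. By Markov's inequality, there is a finite set $\mathcal R\subset(0,1]$, depending only on $(\nu,\varepsilon,\delta)$, such that with probability at least $1-\delta$,
$$
\min_{\mathbb B}\bar F\ge\min_{r\in\mathcal R}\ \min_{\|x\|=1}\bar F(rx)-\frac\varepsilon4 .
$$

Fix $r\in\mathcal R$, and let $\phi^{>J}$ be the part of $\phi$ of degree greater than $J$. In the notation of Section A.8, the sum $\sum_t\gamma_t\langle T_t,\phi^{>J}(x)\rangle$ is the conditional mean of the Gaussian process $-W(U\phi^{>J}(x))$. On the unit sphere, the increment variance of this process is at most
$$
2\sum_{p>J}c_p\big(1-\langle x,y\rangle^p\big)\le\|x-y\|^2\sum_{p>J}pc_p .
$$
Sudakov–Fernique and Jensen give
$$
\mathbb E\sup_{\|x\|=1}\Big|\sum_t\gamma_t\langle T_t,\phi^{>J}(x)\rangle\Big|\le2\Big(d\sum_{p>J}pc_p\Big)^{1/2}+1 .
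$$
Choose $J$ large, independently of $d$. Then, for large $d$, these suprema are at most $\varepsilon\sqrt d/4$ for all $r\in\mathcal R$, with probability at least $1-\delta$.

Apply Lemmas 5 and 6 to each $r\in\mathcal R$. We obtain
$$
\min_{\mathbb B}\bar F\ge-A_R-\frac{3\varepsilon}4
$$
with probability at least $1-2\delta-o(1)$. Since $\mathbb E(F(\hat x)-\bar F(\hat x))^2\le1/d$, it follows that
$$
\Pr\big(F(\hat x)<-A_R-\varepsilon\big)\le2\delta+o(1),
$$
uniformly over methods and $R$. The number $\delta$ was arbitrary.

(b) By (5), (6), and orthogonality of martingale increments,
$$
\mathbb E\sup_x\bar F(x)^2\le\frac1d\,\mathbb E\Big\|\sum_t\gamma_t\hat v_t^{\mathcal H}\Big\|^2\le\frac N{d(1+\sigma^2d)}=\frac N{n_d}.
$$
Combine this with $\mathbb E|F(\hat x)-\bar F(\hat x)|\le d^{-1/2}$. ∎

### A.11 Proof of Corollary 1

Fix a unit vector $v\in\mathbb R^s$. The process $\langle v,M\rangle$ and the observations $\langle v,\xi\rangle$ follow Assumptions 2 and 3. The components of $M$ and of the noise orthogonal to $v$ are independent of the components along $v$.

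(a) Treat the orthogonal components as part of the method's random seed. Theorem 3 gives $\langle v,M(\hat x)\rangle\ge-A-\varepsilon/2$ with probability tending to one. Take a union bound over a sufficiently fine finite net of the unit sphere of $\mathbb R^s$.

(b) Write $z=-\|z\|v$ for a unit vector $v$. For each $R$, the strict schedules form a convex set on which $V$ is continuous, with infimum $0$ and supremum $A_R$. Hence some strict schedule satisfies $|V(q)-\|z\||<\varepsilon/2$.

Run Algorithm 1 with this schedule and the radii (2) on the observations $\langle v,\xi\rangle$. When $m/n_d\to\infty$, Theorem 1 gives $\langle v,M(\hat x)\rangle\to-V(q)$ in probability. The output is independent of the other components of $M$, so their values at $\hat x$ have total variance $(s-1)/d$. The passage from $m/n_d\to\infty$ to $O(n_d)$ samples is the same as in Section A.6. ∎
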